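\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\ut}{\underline{t}}
\newcommand{\us}{\underline{s}}
\newcommand{\hf}{h_{\mathrm{free}}}
\newcommand{\hc}{h_{\mathrm{cong}}}
\newcommand{\ff}{\mathbf{f}}

\title{\LARGE \bf An Elementary Proof of Stability for a Controlled Metro Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the stability theorem of Farhi, Nguyen Van Phu,
Haj-Salem and Lebacque for a metro line with controlled dwell times. The
assumptions are theirs: the line is a loop, neither empty nor full, and the
control gains are constant in time and lie in $[0,1]$. We write down a
stationary regime by placing a single queue behind the most restrictive segment.
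An induction then shows that every trajectory stays at a bounded distance from
this regime. No spectral theorem or fixed point theorem is used. The construction
also gives a formula for the asymptotic average train time-headway, which the
original article computed by simulation, and it covers the max-plus model as a
special case.
\end{abstract}

\textbf{Keywords.} Railway traffic, dwell time control, additive eigenvalue,
traffic phases.

\section{INTRODUCTION}

A late train finds more passengers on the platform. If it waits for all of them,
it leaves later still. A dwell time control should stop this amplification, and
the operator needs to know which train frequency results from it. We consider
these two questions for the model of~\cite{FNHL16}, whose main result
\cite[Theorem~5.1]{FNHL16} is that the controlled dynamics have a stationary
regime, and an average time-headway that is the same at all nodes and for all
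initial states.

Van Breusegem et al. (1991)~\cite{BCB91} studied the instability of metro traffic
and its correction by feedback. Farhi et al. (2016)~\cite{FNHL16} obtained their
theorem from a general result on implicit systems with delays. They make such a
system explicit, follow its strongly connected components through this
transformation, and apply the nonlinear Perron--Frobenius theorem of Gaubert and
Gunawardena (2004)~\cite{GG04}. They treat the model without passengers
separately, by the max-plus spectral theorem~\cite{BCOQ92}. With passengers, the
headway is computed numerically, and a formula is left as a question; see
also~\cite{FNHL17,Far19}. Schanzenb\"acher et al. (2018)~\cite{SFLG18} sketched,
for a variant of the model, an argument based on controlled Markov chains, again
without a formula.

Two works on ring roads are the closest to our approach. Jin et al.
(2010)~\cite{JCP10} described the stationary states of the kinematic wave model
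on a ring with a bottleneck. The picture of a queue that grows upstream of the
bottleneck as vehicles are added comes from that theory. Farhi
(2026)~\cite{Far26} found the limit flow of a damped min-plus recursion by
comparison with linearly growing solutions. He obtains these by listing the
circuits of a graph and constructing longest-path potentials. We share the plan
of exhibiting one solution and comparing the others with it. The comparison is
the standard non-expansiveness argument of Crandall and Tartar
(1980)~\cite{CT80}.

The difficult part of the theorem is the existence of the stationary regime, and
this is the part we simplify. We take the travel times on the segments as
unknowns. Each must lie in an interval, and their sum is prescribed. Filling the
intervals one after the other solves the equations. This replaces the
transformation of the system, the connectivity analysis and both spectral
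theorems, and it needs no circuit means or path potentials. To our knowledge, the
resulting headway formula for the controlled model is new.

Section~\ref{sec-model} recalls the model. Section~\ref{sec-main} contains the
theorem and its whole proof. Section~\ref{sec-phases} reads off the traffic
phases and the other stability results of~\cite{FNHL16}. The Appendix, on which
nothing else depends, gives a short proof of the general result on systems with
delays, for monotone homogeneous systems that are triangular and strongly
connected.

\section{A short review on the train dynamics}
\label{sec-model}

The two directions of the line form a loop of $n$ segments. Segment $j$ leads
from node $j-1$ to node $j$, with indices modulo $n$. We keep the notations
of~\cite{FNHL16}.

\medskip\noindent
\begin{tabular}{lp{0.76\columnwidth}}
$b_j$ & $1$ if segment $j$ initially holds a train, else $0$.\\
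$\bar b_j$ & $=1-b_j$.\\
$m$ & $=\sum_j b_j$: number of trains.\\
$d_j^k$ & time of the $k$th departure from node $j$.\\
$r_j$ & running time on segment $j$.\\
$\underline w_j$ & minimum dwell time at node $j$.\\
$\ut_j$ & $=r_j+\underline w_j$: minimum travel time.\\
$\us_j$ & minimum safety time on segment $j$.\\
$\bar w_j,\delta_j$ & offset and gain of the dwell time control at
platform $j$, both independent of $k$.
\end{tabular}
\medskip

A train departs when the travel time, the dwell time control and the safety time
all allow it. For $k\geq1$,
\begin{equation}\label{dyn}
d_j^k=\max\left\{
\begin{array}{l}
d_{j-1}^{k-b_j}+\ut_j,\\[4pt]
(1-\delta_j)\,d_{j-1}^{k-b_j}+\delta_j\,d_j^{k-1}+c_j,\\[4pt]
d_{j+1}^{k-\bar b_{j+1}}+\us_{j+1}.
\end{array}\right.
\end{equation}
At a platform, $c_j=(1-\delta_j)r_j+\bar w_j$. At the other nodes the model has
no second term. There we put $\delta_j=0$ and $c_j=\ut_j$, so that the second
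term repeats the first. In Section~\ref{sec-main}, the constants $\ut_j$, $\us_j$
and $c_j$ may be any real numbers.

\begin{definition}
A \textit{stationary regime} is a solution of~(\ref{dyn}) of the form
$d^k=v+kh\one$, where $v\in\mathbb R^n$, $h\in\mathbb R$ and $\one$ is the vector
of ones. The number $h$ is then an \textit{additive eigenvalue} of~(\ref{dyn}).
\end{definition}

If $m=0$ or $m=n$, no train moves, and~\cite{FNHL16} sets $h=+\infty$. From now
on, $0<m<n$.

\section{Stability of the train dynamics}
\label{sec-main}

The shortest travel time on segment $j$ that the control permits at a constant
headway $\eta$ is
$$
\ell_j(\eta)=\max\left\{\ut_j,\ \frac{c_j-\delta_j\eta}{1-\delta_j}\right\},
$$
where the fraction is omitted if $\delta_j=1$. For $0\leq\delta_j\leq1$, this
function is continuous and non-increasing. Hence there is a unique real number
$\hf$ such that
\begin{equation}\label{free}
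m\,\hf=\sum_j\ell_j(\hf).
\end{equation}
We also put
$$
\hat h_j=\max\{\ut_j+\us_j,\ c_j+(1-\delta_j)\us_j\},\quad
\hc=\frac{\sum_j\us_j}{n-m}.
$$

\begin{theorem}\label{th-main}
Let $0<m<n$ and $0\leq\delta_j\leq1$ for all $j$. Then~(\ref{dyn}) has a
stationary regime $v+kh\one$, with
\begin{equation}\label{headway}
h=\max\Big\{\hf,\ \max_j\hat h_j,\ \hc\Big\}.
\end{equation}
Every $d^0\in\mathbb R^n$ determines a unique solution, and
\begin{equation}\label{bound}
\|d^k-v-kh\one\|_\infty\leq\|d^0-v\|_\infty,\quad\forall k\geq0.
\end{equation}
In particular, $d_j^k/k\to h$ for every $j$ and every $d^0$, and $h$ is the only
additive eigenvalue.
\end{theorem}

\proof
Define $h$ by~(\ref{headway}), and rotate the numbering so that
$\hat h_n=\max_j\hat h_j$.

\textit{1) Travel times as unknowns.}
Given numbers $x_1,\dots,x_n$ with sum $mh$, choose $v$ such that
$v_j-v_{j-1}=x_j-b_jh$ for all $j$. This is possible on the loop because the
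increments add up to zero. For $d^k=v+kh\one$ we have
$$
d_{j-1}^{k-b_j}=d_j^k-x_j,\qquad
d_{j+1}^{k-\bar b_{j+1}}=d_j^k+x_{j+1}-h.
$$
After subtraction of $d_j^k$, equation~(\ref{dyn}) therefore reads
\begin{equation}\label{stat}
\max\{\varphi_j(x_j),\ x_{j+1}-u_{j+1}\}=0,
\end{equation}
where $u_j=h-\us_j$ and
$$
\varphi_j(y)=\max\{\ut_j-y,\ c_j-\delta_jh-(1-\delta_j)y\}.
$$
The function $\varphi_j$ is non-increasing, and
$\varphi_j(u_j)=\hat h_j-h\leq0$. Its smallest zero is $\ell_j:=\ell_j(h)$. This
holds also for $\delta_j=1$, since its second term is then the constant
$c_j-h\leq0$. Thus $\ell_j\leq u_j$. Moreover, $h\geq\hf$ and $h\geq\hc$ give,
respectively, the two inequalities
\begin{equation}\label{room}
\sum_j\ell_j\ \leq\ mh\ \leq\ \sum_j u_j.
\end{equation}

\textit{2) Filling the intervals.}
Start from $x=\ell$. Raise $x_n$ continuously up to $u_n$, then $x_{n-1}$ up to
$u_{n-1}$, and so on. Stop as soon as $\sum_jx_j=mh$, which happens
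by~(\ref{room}).

Since $\ell\leq x\leq u$, both terms of~(\ref{stat}) are at most zero. We check
that one of them vanishes. For $j<n$, the order of filling gives $x_j=\ell_j$ or
$x_{j+1}=u_{j+1}$, as required. For $j=n$, we use a term that attains the maximum
in~(\ref{headway}).
\begin{itemize}
\item If $h=\hf$, then $\sum_j\ell_j=mh$, so $x_n=\ell_n$.
\item If $h=\hat h_n$, then $\varphi_n$ vanishes at $\ell_n$ and at $u_n$, hence
at $x_n$.
\item If $h=\hc$, then $\sum_ju_j=mh$, so $x_1=u_1$.
\end{itemize}
Thus $v+kh\one$ is a stationary regime.

\textit{3) Comparison.}
Segment $j$ creates exactly one dependence between the entries of $d^k$. Namely,
$d_j^k$ uses $d_{j-1}^k$ if $b_j=0$, and $d_{j-1}^k$ uses $d_j^k$ if $b_j=1$. A
circular dependence would have to go round the whole loop in one direction, which
forces $m=0$ or $m=n$. So~(\ref{dyn}) determines the departure times one at a
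time from $d^0$.

Each term of~(\ref{dyn}) is a constant plus a convex combination of values
already computed. If two solutions differ by at most $C$ on those values, they
differ by at most $C$ on the new one. Induction with $C=\|d^0-v\|_\infty$
gives~(\ref{bound}), and so $d^k/k\to h\one$. Applied to any stationary regime,
this limit shows that its eigenvalue is $h$.
\endproof

\section{Traffic phases and control parameters}
\label{sec-phases}

\subsection{The traffic phases}

The three cases of the proof describe the regime we have constructed.

\textit{\textbf{Free flow phase}} ($h=\hf$). Every travel time is as short as the
control permits, and no train is held by the one ahead. The inequality
$m\eta\geq\sum_j\ell_j(\eta)$ holds exactly when it holds for every choice of one
term in each $\ell_j$. Solving these linear inequalities gives
$$
\hf=\max_S\ \frac{\sum_{j\notin S}\ut_j+\sum_{j\in S}c_j/(1-\delta_j)}
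{m+\sum_{j\in S}\delta_j/(1-\delta_j)},
$$
where $S$ ranges over the subsets of $\{j:\delta_j<1\}$.

\textit{\textbf{Bottleneck phase}} ($h=\max_j\hat h_j$). One segment sets the
headway. The extra time $mh-\sum_j\ell_j$ is spent in a queue that extends
upstream from this segment.

\textit{\textbf{Congestion phase}} ($h=\hc$). The queue covers the loop, and the
safety constraint is active at every node.

\subsection{The max-plus model and the effect of passengers}

The next result contains Theorems~3.1, 5.2 and~5.3 of~\cite{FNHL16}. As in the
proofs given there, convergence refers to the averages $d^k/k$.

\begin{theorem}\label{th-cor}
Under the assumptions of Theorem~\ref{th-main}, put
$$
\tilde h=\max\left\{\frac{\sum_j\ut_j}{m},\ \max_j(\ut_j+\us_j),\
\frac{\sum_j\us_j}{n-m}\right\}.
$$
\begin{enumerate}
\item The max-plus model, which is~(\ref{dyn}) without its second term, satisfies
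the conclusions of Theorem~\ref{th-main} with headway $\tilde h$.
\item The controlled model has headway $h\geq\tilde h$.
\item If $\bar w_j=\tilde h$ and $\delta_j=1$ at every platform,
then~(\ref{dyn}) is max-plus linear and $h=\tilde h$.
\end{enumerate}
\end{theorem}

\proof
For 1), take $\delta_j=0$ and $c_j=\ut_j$ at all nodes. For 2), use
$\ell_j(\eta)\geq\ut_j$ and $\hat h_j\geq\ut_j+\us_j$. In 3), each term
of~(\ref{dyn}) is one departure time plus a constant. We have
$\ell_j(\eta)=\ut_j$ everywhere, and $\hat h_j=\max\{\ut_j+\us_j,\tilde h\}$ at
the platforms, so~(\ref{headway}) gives $\tilde h$.
\endproof

Theorem~5.3 of~\cite{FNHL16} concerns the choice $\bar w_j=\tilde h$ and
$\delta_j=\tilde\lambda_j/\max\{\lambda_j,\tilde\lambda_j\}$, where $\lambda_j$
is the passenger arrival rate and $\tilde\lambda_j>0$ is a threshold. These gains
lie in $[0,1]$, so Theorem~\ref{th-main} and item 2) apply. If the set $P$ of
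platforms is not empty and $r_j+\us_j\geq0$, formula~(\ref{headway}) becomes
$$
h=\max\Big\{\hf,\ \tilde h+\max_{j\in P}(1-\delta_j)(r_j+\us_j)\Big\}.
$$
When $\tilde\lambda_j$ and $r_j+\us_j$ are the same at all platforms, the second
term depends on the demand only through $\max_j\lambda_j$. This agrees with the
simulations of~\cite{FNHL16}, in which the busiest platform mattered more than
the mean demand.

\section{CONCLUSIONS}

For $0<m<n$ and constant gains in $[0,1]$, a stationary regime of the line is
obtained by distributing the lap time $mh$ among $n$ intervals. This one
construction gives the stability theorem, the headway and the three traffic
phases, with or without the dwell time control. Stability means here that
deviations from the regime never exceed their initial size; we do not claim that
they die out. The order of filling relies on the line being a single loop, and we
have not extended it to lines with junctions.

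\appendices
\section{General systems with delays}

Theorem~2.2 of~\cite{FNHL16} is no longer needed for the metro line. Since it has
an interest of its own, we prove it directly as well.

Let $p\geq1$ and $\ff:(\mathbb R^n)^{p+1}\to\mathbb R^n$, with components $\ff_i$.
Denote its scalar arguments by $y_{jl}$, where $1\leq j\leq n$ is the node and
$0\leq l\leq p$ is the delay. Put $\tilde{\ff}(x)=\ff(x,\dots,x)$, and let $e_j$
be the $j$th unit vector. We assume the following.
\begin{itemize}
\item[(a)] $\ff$ is non-decreasing in each argument, and adding a constant to all
arguments adds it to all components.
\item[(b)] The nodes can be numbered so that $\ff_i$ does not depend on $y_{j0}$
for $j\geq i$.
\item[(c)] The graph with an arc $i\to j$ whenever
$\lim_{\eta\to\infty}\tilde{\ff}_i(\eta e_j)=\infty$ is strongly connected.
\end{itemize}

\begin{theorem}\label{th-gen}
Under (a)--(c), there is a unique $\mu\in\mathbb R$ for which
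$\ff(v,v-\mu\one,\dots,v-p\mu\one)=v$ has a solution $v\in\mathbb R^n$. For every
solution of $x^k=\ff(x^k,\dots,x^{k-p})$, the sequence $x^k-k\mu\one$, $k\geq0$,
is bounded.
\end{theorem}

The statement in~\cite{FNHL16} asks for (a) only on $\tilde{\ff}$, and expresses
(b) as acyclicity of the graph of $\ff(\cdot,-\infty,\dots,-\infty)$. Its proof
uses (a) and (b) as written here, and the literal wording is not sufficient.
Indeed, for $n=1$, and with $y_l=y_{1l}$, the map
$\max\{y_1,0\}+\min\{y_2,0\}+1$ admits both $(\mu,v)=(1,2)$ and $(1/2,0)$, while
$\min\{y_0-1,y_1\}$ admits no pair $(\mu,v)$.

We shift the time index of node $i$ by $i/n$, so that all delays become positive.
We then use the classical vanishing discount method of Markov-renewal
programming~\cite{Jew63}. The propagation of a bound along arcs is the idea
of~\cite[Theorem~4]{GG04}.

\proof
By (a), $\ff$ is $1$-Lipschitz for the supremum norm, since
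$y\leq y'+\|y-y'\|_\infty\one$ and symmetrically. By (b), $\ff_i$ is a function
$\ff_i[y_{jl}]$ of the arguments with $l\geq1$ or $j<i$. For these arguments,
$$
\tau_{ijl}:=l+(i-j)/n\in[1/n,\ p+1].
$$
For $0<\epsilon<1/(p+1)$, the right side of the system
$$
u_i=\ff_i[(1-\epsilon\tau_{ijl})u_j],\qquad 1\leq i\leq n,
$$
is a contraction of ratio $1-\epsilon/n$. Its fixed point $u$ satisfies
$\|u\|_\infty\leq\|\ff(0)\|_\infty+(1-\epsilon/n)\|u\|_\infty$, that is,
$\epsilon\|u\|_\infty\leq K:=n\|\ff(0)\|_\infty$. Put $a=\min_ju_j$ and
$z=u-a\one\geq0$. By (a),
\begin{equation}\label{disc}
z_i=\ff_i[z_j-\tau_{ijl}\,\epsilon u_j],
\end{equation}
and therefore, for all $i$ and $j$,
$$
\tilde{\ff}_i(z_je_j)\leq\tilde{\ff}_i(z)\leq z_i+(p+1)K.
$$
Along an arc $i\to j$, a bound on $z_i$ thus gives a bound on $z_j$, independent
of $\epsilon$. Let $\epsilon\to0$ along a sequence on which one fixed component
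of $z$ is zero. By (c), $z$ stays bounded. Along a subsequence, $z\to z^*$ and
$\epsilon a\to\mu$, so that $\epsilon u_j\to\mu$ for all $j$. The limit
of~(\ref{disc}) is $z_i^*=\ff_i[z_j^*-\tau_{ijl}\mu]$. With $v_i=z_i^*+i\mu/n$,
this is $v_i=\ff_i[v_j-l\mu]$, as required.

Finally, (b) and the Lipschitz property allow the induction of step 3) in the
proof of Theorem~\ref{th-main}. Every solution stays at a bounded distance from
$v+k\mu\one$, which also shows that $\mu$ is unique.
\endproof

\begin{thebibliography}{99}

\bibitem{FNHL16} N. Farhi, C. Nguyen Van Phu, H. Haj-Salem and J.-P. Lebacque,
Traffic modeling and real-time control for metro lines, arXiv:1604.04593, 2016.

\bibitem{BCB91} V. Van Breusegem, G. Campion and G. Bastin, Traffic modeling and
state feedback control for metro lines, \textit{IEEE Trans. Automat. Control}
36(7), 770--784, 1991.

\bibitem{GG04} S. Gaubert and J. Gunawardena, The Perron--Frobenius theorem for
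homogeneous, monotone functions, \textit{Trans. Amer. Math. Soc.} 356,
4931--4950, 2004. arXiv:math/0105091.

\bibitem{BCOQ92} F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat,
\textit{Synchronization and Linearity}, Wiley, 1992.

\bibitem{FNHL17} N. Farhi, C. Nguyen Van Phu, H. Haj-Salem and J.-P. Lebacque,
Traffic modeling and real-time control for metro lines, Parts I and II,
\textit{American Control Conference}, Seattle, 2017.

\bibitem{Far19} N. Farhi, Dynamic programming systems for modeling and control of
the traffic in transportation networks, arXiv:1911.01306, 2019.

\bibitem{SFLG18} F. Schanzenb\"acher, N. Farhi, F. Leurent and G. Gabriel,
Real-time control of metro train dynamics with minimization of train time-headway
variance, arXiv:1809.02876, 2018.

\bibitem{JCP10} W.-L. Jin, L. Chen and E. G. Puckett, Supply-demand diagrams and
a new framework for analyzing the inhomogeneous Lighthill--Whitham--Richards
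model, arXiv:1005.4624, 2010.

\bibitem{Far26} N. Farhi, Speed caps and damping against stop-and-go waves on a
ring road: a min-plus algebra approach, arXiv:2612.34432, 2026.

\bibitem{CT80} M. G. Crandall and L. Tartar, Some relations between nonexpansive
and order preserving mappings, \textit{Proc. Amer. Math. Soc.} 78, 385--390,
1980.

\bibitem{Jew63} W. S. Jewell, Markov-renewal programming, I and II,
\textit{Operations Research} 11, 938--971, 1963.

\end{thebibliography}

\end{document}
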